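# Realization of semi-algebraic sets as solution sets of polynomial vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution sets of a vector variational inequality with polynomial operators and a polyhedral convex constraint set are known to be semi-algebraic. We study the converse, without allowing additional variables. It is proved that every semi-algebraic subset of $\mathbb R^n$ is the Pareto solution set of an unconstrained polynomial problem in $\mathbb R^n$, and that the number of criteria needed in the worst case is $2^{n+O(\log n)}$. Weak Pareto solutions behave differently: all closed semi-algebraic subsets of $\mathbb R^n$ of dimension $d$ are weak Pareto solution sets of polynomial problems in $\mathbb R^n$ with closed convex constraint sets if and only if $n\le2$ or $d(d+1)/2<n$.

**Keywords:** vector variational inequality; solution set; semi-algebraic set; realization problem; resolution of singularities

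## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi [1]. They express the first-order optimality conditions of vector optimization, and they can be studied through families of scalar variational inequalities [2,3].

Combining scalarization with real algebraic geometry, Huong, Yao and Yen [4, Theorem 3.1] showed that the Pareto and weak Pareto solution sets are semi-algebraic whenever the operators are polynomial and the constraint set is polyhedral convex. This was extended to polynomial constraints in [5], and to arbitrary semi-algebraic constraint sets by Hieu [6]. In the opposite direction, problems with many solution components were constructed in [7,8], and Gebken and Peitz [9] construct objective functions whose stationary point set contains given data points.

We ask whether the converse of the theorem in [4] holds. Is a prescribed semi-algebraic set $S\subset\mathbb R^n$ *equal* to the solution set of a polynomial VVI in the *same* $n$ variables? Constraint sets will always be closed and convex, so for weak Pareto solutions $S$ must be closed. We obtain the following answers.

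(a) Every semi-algebraic subset of $\mathbb R^n$ is the Pareto solution set of an unconstrained polynomial VVI with at most $6n^22^n$ criteria.

(b) Some sets require at least $c\,2^n/n^4$ criteria, where $c>0$ is an absolute constant.

(c) All closed semi-algebraic subsets of $\mathbb R^n$ of dimension $d$ are weak Pareto solution sets of polynomial VVIs if and only if $n\le2$ or $d(d+1)/2<n$. The first obstruction is a piece of the Whitney umbrella in $\mathbb R^3$.

The closest realization theorems known to us are Motzkin's theorem that semi-algebraic sets are projections of algebraic sets (see [10]), and its analogue for Nash equilibria, due to Vigeral and Viossat and independently to Levy (see [11]). Both use additional variables. Without them, one has to describe $S$ by the inconsistency of a homogeneous system of linear inequalities in only $n$ unknowns.

The threshold in (c) recalls the Bröcker–Scheiderer theorem, by which a basic closed subset of a $d$-dimensional variety is described by $d(d+1)/2$ inequalities [12, Section 10.4], [13]. That theorem is not used here, but our counterexample borrows the idea behind its sharpness: a chain of singular strata, each contributing its own dimension. For the positive results we use resolution of singularities, in a form employed in the study of Brauer groups [15].

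Section 2 collects the tools. Statements (a) and (b) are proved in Section 3. Section 4 establishes (c) and draws a consequence for vector optimization.

## 2. Preliminaries

We use freely the basic facts on semi-algebraic sets in [12, Chapter 2]. In particular, such a set has the same dimension as its Zariski closure, and a semi-algebraic subset of an algebraic curve has finite relative boundary.

### 2.1. Vector variational inequalities

A *polynomial VVI in $\mathbb R^n$* is given by a nonempty closed convex set $K\subset\mathbb R^n$ and polynomial maps $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$, called the criteria. It is *unconstrained* if $K=\mathbb R^n$.

The *Pareto solution set* $\mathrm{Sol(VVI)}$ consists of the $x\in K$ for which no $y\in K$ satisfies $\langle F_i(x),y-x\rangle\le0$ for all $i$, with at least one strict inequality. The *weak Pareto solution set* $\mathrm{Sol}^w(\mathrm{VVI})$ consists of the $x\in K$ for which no $y\in K$ makes all these inequalities strict.

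For a finite family $\mathcal F=(F_i)$ of polynomial maps $\mathbb R^n\to\mathbb R^k$, put

$$P(\mathcal F)=\{x:\text{no }v\in\mathbb R^k\text{ makes all }\langle F_i(x),v\rangle\text{ nonnegative and one of them positive}\},$$

$$W(\mathcal F)=\{x:\text{no }v\in\mathbb R^k\text{ makes all }\langle F_i(x),v\rangle\text{ positive}\}.$$

By the theorems of Stiemke and Gordan, $x\in P(\mathcal F)$ if and only if $\sum_i\xi_iF_i(x)=0$ with all $\xi_i>0$, and $x\in W(\mathcal F)$ if and only if $0\in\operatorname{conv}\{F_i(x)\}$. For $k=n$, the definitions give

$$\mathrm{Sol(VVI)}\cap\operatorname{int}K=P(\mathcal F)\cap\operatorname{int}K,\qquad \mathrm{Sol}^w(\mathrm{VVI})\cap\operatorname{int}K=W(\mathcal F)\cap\operatorname{int}K.\tag{2.1}$$

Appending zero coordinates to the $F_i$ changes neither set. So, whenever $k\le n$, the sets $P(\mathcal F)$ and $W(\mathcal F)$ are the solution sets of an unconstrained polynomial VVI.

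Let $\mathcal F\times\mathcal G$ be the family of all pairs $(F_i,G_j)$. Since convex hulls commute with Cartesian products,

$$W(\mathcal F\times\mathcal G)=W(\mathcal F)\cap W(\mathcal G).\tag{2.2}$$

### 2.2. Regular functions and separation

For an algebraic set $Z\subset\mathbb R^n$, let $\gamma_Z$ be a nonnegative polynomial with zero set $Z$. A map is *regular* on a set if it equals $a/b$, where $a$ is a polynomial map and $b$ is a polynomial without zeros on that set.

Let $Z\ne\mathbb R^n$ and $X=\mathbb R^n\setminus Z$. The *cleared form* of a regular map $a/b$ on $X$ is the polynomial map $\gamma_Zba$. It is a positive multiple of $a/b$ on $X$, and it vanishes on $Z$. The regular function $\omega=1+\|x\|^2+1/\gamma_Z$ has compact sublevel sets in $X$.

**Lemma 2.1:** *Let $E\subset X$ be a semi-algebraic set and $\psi:E\to\mathbb R$ a semi-algebraic function.*

(i) *If $\psi$ is bounded above on the intersection of $E$ with each compact subset of $X$, then $\psi<L$ on $E$ for a positive regular function of the form $L=C\omega^j$.*

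(ii) *Suppose that $\psi$ is bounded on each such intersection, and let $\gamma\ge0$ be a polynomial. If $\psi>0$ on $E\cap\{\gamma=0\}$ and $\psi\ge0$ on $E$ near each zero of $\gamma$ in $X$, then $\psi+L\gamma>0$ on $E$ for some positive regular function $L$ on $X$.*

**Proof:** The function $r\mapsto\sup\big(\{0\}\cup\psi(E\cap\{\omega\le r\})\big)$ is finite, nondecreasing and semi-algebraic. Hence it is less than some $Cr^j$ for $r\ge1$ [12, Proposition 2.6.1]. This proves (i). For (ii), apply (i) to $-\psi/\gamma$ on $E\cap\{\gamma>0\}$. □

The next separation property is classical for curves. We prove it in the form needed below.

**Lemma 2.2:** *Let $Q\subset\mathbb R^n$ be finite, and let $A,B$ be disjoint semi-algebraic sets, closed in $\mathbb R^n\setminus Q$, with $\dim A\le1$. Then some polynomial is positive on $A$, negative on $B$ and zero on $Q$.*

**Proof:** By taking a cleared form, it suffices to find a regular function on $\mathbb R^n\setminus Q$ with the required signs on $A\cup B$.

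First let $\dim B\le1$, and let $\Gamma$ be the Zariski closure of $A\cup B$. Near $Q$ and near infinity, $A$ and $B$ consist of finitely many half-branches of $\Gamma$. On the smooth projective model of a one-dimensional component of $\Gamma$, these are distinct one-sided neighbourhoods of finitely many real points. By weak approximation, there is a rational function with the required signs on them. Multiply it by the square of a denominator and by a nonnegative polynomial vanishing exactly on the other components, and sum over the components. This gives a polynomial $f_1$ with the required signs where $\omega\ge r$, for some $r\ge1$.

The Stone–Weierstrass theorem gives a polynomial $f_2$ with the required signs where $\omega\le3r$. Then $f_2+(\omega/(2r))^kf_1$ works for large $k$. Indeed, the second term tends uniformly to zero where $\omega\le r$, and both terms have the required sign where $r\le\omega\le3r$. Where $\omega\ge3r$, the second term dominates, because $|f_2/f_1|<C\omega^j$ on that part of $A\cup B$ by Lemma 2.1(i).

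For general $B$, let $\Gamma$ be the Zariski closure of $A$, and let $f$ be a regular function positive on $A$ and negative on $B\cap\Gamma$. Lemma 2.1(ii) gives $L$ with $f-L\gamma_\Gamma<0$ on $B$. □

### 2.3. Compact models

**Lemma 2.3:** *Let $V\subset\mathbb R^n$ be an irreducible algebraic set of dimension $d\ge2$, and let $S\subset\mathbb R^n$ be semi-algebraic. There exist*

- *a compact algebraic set $M\subset\mathbb R^N$ which is a smooth $d$-manifold,*
- *polynomial maps $\sigma_1,\dots,\sigma_d:M\to\mathbb R^q$,*
- *a union $S'$ of connected components of $M^\circ=\{z\in M:\sigma_i(z)\ne0\text{ for all }i\}$,*
- *an algebraic set $Z\subset V$ with $\dim Z<d$, and an injective regular map $\iota:V\setminus Z\to M$,*

*with the following properties.*

(i) *Each $p\in M$ is the centre of a cubical chart on which $\sigma_i=s_i\tilde\sigma_i$, with $\tilde\sigma_i$ smooth and nowhere zero. Here $s_i=1$ if $\sigma_i(p)\ne0$, and the other $s_i$ are distinct coordinate functions.*

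(ii) *The set $\iota^{-1}(M\setminus M^\circ)$ has dimension less than $d$. If $\iota(x)\in M^\circ$, then $x\in S$ if and only if $\iota(x)\in S'$.*

(iii) *If $V=\mathbb R^2$, then $Z$ is finite and $\iota$ is a diffeomorphism onto an open set.*

**Proof:** Describe $S\cap V$ by the signs of finitely many polynomials not vanishing identically on $V$. By Hironaka's theorem [14], there is a birational morphism from a smooth projective variety $Y$ over $\mathbb R$ to the projective closure of $V$ such that the zeros and poles of these polynomials on $Y$ lie in a strict normal crossings divisor.

After further blow-ups, we may assume that this divisor is the union of $d$ smooth divisors $D_1,\dots,D_d$ without common components, each possibly disconnected or empty. This is [15, Lemma 2.3.2], which generalizes a lemma of Pirutka: one blows up the strata in order of increasing dimension and groups the resulting divisors by that dimension.

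Removing from $Y$ the quadric on which the sum of the squares of the homogeneous coordinates vanishes leaves an affine variety containing all real points. Let $M=Y(\mathbb R)$, and let $\sigma_i$ list generators of the ideal of $D_i$ in this affine variety. Then (i) holds.

Let $\iota$ be the inverse of the birational morphism, taken over the open set where that morphism is an isomorphism. Our polynomials have locally constant signs on $M^\circ$, which defines $S'$ and gives (ii). Finally, a birational morphism of smooth projective surfaces is an isomorphism over the complement of a finite set. This gives (iii). □

For $\tau\in\{\pm1\}^d$, the *orthant* $O_\tau$ of a chart in (i) is the set where $\tau_is_i>0$ for all $i$. It is empty or connected, so it is contained in $S'$ or disjoint from $S'$. A *corner* is a point where all $\sigma_i$ vanish. There are finitely many corners.

### 2.4. Lowest terms

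Order the monomials in $t_1,\dots,t_e$ by comparing first the exponents of $t_e$, then those of $t_{e-1}$, and so on. If $ct^a$ is the lowest term of a nonzero polynomial $f$, put

$$\operatorname{ord}f=a,\qquad\operatorname{sgn}_\tau f=\operatorname{sgn}(c)\,\tau^a\quad(\tau\in\{\pm1\}^e).$$

Put also $\operatorname{sgn}_\tau0=0$. These notions extend to quotients, and each $\operatorname{sgn}_\tau$ defines an ordering of the field $\mathbb R(t_1,\dots,t_e)$. Choosing $|t_1|$ small, then $|t_2|$ much smaller, and so on, yields the following fact.

**Lemma 2.4:** *Given $\tau$ and finitely many polynomials $f$, there are points $t$ arbitrarily close to $0$, with sign vector $\tau$, such that $\operatorname{sgn}f(t)=\operatorname{sgn}_\tau f$ for each $f$.*

## 3. Realization by Pareto solution sets

**Theorem 3.1:** *The following assertions hold for all $n\ge1$, with an absolute constant $c>0$.*

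(i) *Every semi-algebraic set $S\subset\mathbb R^n$ is the Pareto solution set of an unconstrained polynomial VVI in $\mathbb R^n$ with at most $6n^22^n$ criteria.*

(ii) *Some semi-algebraic subset of $\mathbb R^n$ is not the Pareto solution set of any polynomial VVI in $\mathbb R^n$ with fewer than $c\,2^n/n^4$ criteria.*

The main step is to show that $d$ unknowns suffice on a $d$-dimensional algebraic set, up to a subset of smaller dimension.

**Proposition 3.2:** *Let $d\ge2$, let $V\subset\mathbb R^n$ be algebraic with $\dim V\le d$, and let $S$ be semi-algebraic. There exist an algebraic set $Z\subset V$ with $\dim Z<d$, at most $3d^22^d$ polynomial maps $F_j:\mathbb R^n\to\mathbb R^d$, and a continuous semi-algebraic map $y:V\setminus Z\to\mathbb R^{d-1}$ such that, for $x\in V\setminus Z$:*

(i) *if $x\notin S$, then $\langle F_j(x),(y(x),1)\rangle>0$ for all $j$;*

(ii) *if $x\in S$, then $v=0$ is the only vector with $\langle F_j(x),v\rangle\ge0$ for all $j$.*

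**Proof:** We may assume that $V$ is irreducible of dimension $d$. In the general case, put into $Z$ the components of smaller dimension and all intersections of distinct components. Make the families for the remaining components equally long by repetition. Multiply each family by a nonnegative polynomial vanishing exactly on the other components, and add the families term by term.

Apply Lemma 2.3, and scale the $\sigma_i$ so that $\sum_i\|\sigma_i\|\le1/2$ on $M$. On $M^\circ$, put

$$\nu_i=\frac{\sigma_i}{\|\sigma_i\|}\quad(i\le d),\qquad A_i=\|\sigma_i\|^2\|\sigma_d\|^2,\quad\hat y_i=A_i^{-1/2}\quad(i<d).$$

A *test* consists of a regular function $h$ on $M$ and regular maps $w_1,\dots,w_d:M\to\mathbb R^q$ with $\|w_i\|<1$ on $M^\circ$. For $i<d$, set

$$c_i=\langle\nu_i,w_i\rangle\langle\nu_d,w_d\rangle,\qquad B_i=\langle\sigma_i,w_i\rangle\langle\sigma_d,w_d\rangle=A_i^{1/2}c_i.$$

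The test is *valid* if

$$h+\sum_{i<d}(1-c_i)>0\quad\text{on }M^\circ\setminus S'.\tag{3.1}$$

It *detects* a point $z\in S'$ if, at that point,

$$c_i>0\ \text{ for all }i<d,\qquad h+\sum_{i<d}(1-c_i^2)<0.\tag{3.2}$$

To a test we attach $d$ inequalities in $y\in\mathbb R^{d-1}$, with regular coefficients:

$$A_iy_i-B_i\ge0\quad(i<d),\qquad h+d-1-\sum_{i<d}B_iy_i\ge0.\tag{3.3}$$

If the test is valid, then $\hat y$ satisfies (3.3) strictly on $M^\circ\setminus S'$. At a detected point, (3.3) is inconsistent: the first inequalities give $B_iy_i\ge c_i^2$, and the last one then contradicts (3.2).

**Claim 1.** *There are at most $2^d$ valid tests which together detect all points of $S'$ in a neighbourhood of the corners.*

Fix $\tau\in\{\pm1\}^d$. Let $\Pi$ be the set of corners whose orthant $O_\tau$ lies in $S'$, and assume $\Pi\ne\emptyset$. Choose polynomial maps $u_i$ with $u_i(p)=\tau_i\tilde\sigma_i(p)/\|\tilde\sigma_i(p)\|$ for $p\in\Pi$. With a constant $C>0$, put

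$$r=\prod_{p\in\Pi}\|z-p\|^2,\qquad w_i=\frac{2u_i}{1+\|u_i\|^2+r},\qquad\lambda=\sum_{i=1}^d\langle\sigma_i,w_i\rangle,\qquad h=Cr-\lambda.$$

Then $\|w_i\|<1$ off $\Pi$, $w_i=u_i$ on $\Pi$, and $|\lambda|\le1/2$.

Near $p\in\Pi$, the smooth function $\kappa_i=\langle\tau_i\tilde\sigma_i/\|\tilde\sigma_i\|,w_i\rangle$ attains its maximum $1$ at $p$. Hence $\kappa_i=1-O(r)$. On an orthant $O_{\tau'}$ we have $\langle\nu_i,w_i\rangle=\tau_i\tau_i'\kappa_i$. Consider points close to $p$.

- If $\tau'\ne\pm\tau$, then some $c_i$ is negative, so $\sum_{i<d}(1-c_i)>1>\lambda$.
- If $\tau'=-\tau$, then $\lambda<0$.

Thus (3.1) holds in a neighbourhood of $\Pi$ independent of $C$. It holds elsewhere once $C$ is large.

On $O_\tau$ near $p$, all $c_i$ are positive and $Cr+\sum_{i<d}(1-c_i^2)=O(r)$. On the other hand, $\lambda$ is at least a positive constant times $\sqrt r$, since $s_1,\dots,s_d$ are coordinates at $p$. So (3.2) holds on $O_\tau$ near $p$. Letting $\tau$ vary proves the claim.

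**Claim 2.** *The remaining points of $S'$ are detected by at most $(d+1)2^d$ valid tests.*

These points lie in a compact set without corners. Cover that set by $d+1$ finite families, each consisting of pairwise disjoint compact sets, so that every member lies in a chart whose centre is not a corner. For instance, take a fine triangulation of $M$ and let the $j$th family consist of the relevant closed stars, in the second barycentric subdivision, of barycentres of $j$-simplices.

Fix one family $(G_l)$ and one $\tau$. Keep only those $G_l$ for which the orthant $O_\tau$ of the chosen chart is nonempty and lies in $S'$. Take pairwise disjoint compact neighbourhoods $N_l$ of these sets inside their charts. By Tietze's theorem, there are continuous maps $w_i$ from $M$ to the closed unit ball with $w_i=\tau_i\tilde\sigma_i/\|\tilde\sigma_i\|$ on each $N_l$. There is also a continuous function $h:M\to[-1,1]$ equal to $-1$ on $\bigcup G_l$ and to $1$ outside $\bigcup N_l$.

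A point of $(N_l\cap M^\circ)\setminus S'$ lies in an orthant $O_{\tau'}$ with $\tau'\ne\tau$. Moreover $\tau'\ne-\tau$, because some $s_i$ equals $1$ on this chart. Hence some $c_i$ equals $-1$ there. It follows that the left-hand side of (3.1) is at least $1$ throughout $M^\circ\setminus S'$.

On $G_l\cap O_\tau$ we have $c_i=1$ for all $i<d$, and $h=-1$. Therefore (3.1), and (3.2) on these sets, persist when the $w_i$ are slightly shrunk and the $w_i$ and $h$ are uniformly approximated by polynomials. This proves the claim.

Now collect the inequalities (3.3) of all these tests, and add

$$y_i\ge0,\quad1-A_iy_i\ge0\quad(i<d),\qquad1\ge0.\tag{3.4}$$

The vector $\hat y$ satisfies (3.4) strictly. The total number of inequalities is at most $d(d+2)2^d+2d-1\le3d^22^d$.

Enlarge $Z$ so that $\iota$ takes values in $M^\circ$. Replace each inequality $\langle a,y\rangle+b\ge0$ by the vector $(a,b)\circ\iota$, multiplied by the square of a common denominator. These are the $F_j$, and (i) holds with $y=\hat y\circ\iota$.

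For (ii), write $v=(u,s)$. The last inequality of (3.4) gives $s\ge0$. The case $s>0$ is impossible because $\iota(x)$ is detected. If $s=0$, the other inequalities of (3.4) give $u=0$. □

**Proof of Theorem 3.1:** (i) We prove the following by induction on $d=1,\dots,n$. For every algebraic set $V$ with $\dim V\le d$, there is a family $\mathcal G$ of at most $6d^22^d$ polynomial maps $\mathbb R^n\to\mathbb R^d$ with $P(\mathcal G)\cap V=S\cap V$. The case $V=\mathbb R^n$ is the assertion.

Let $d=1$, and let $Q$ be the boundary of $S\cap V$ in $V$. Lemma 2.2 gives a polynomial $f$ positive on $V\setminus(S\cup Q)$, negative on $(S\cap V)\setminus Q$, and zero on $Q$. Take $\mathcal G=(f,\gamma_{Q\cap S})$. On $S\cap V$, its two members either have opposite signs or both vanish. On $V\setminus S$, the first is nonnegative and the second is positive. So $\mathcal G$ has the required property.

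Let $d\ge2$. Take $Z$, $F_j$ and $y$ from Proposition 3.2, and let $G_l:\mathbb R^n\to\mathbb R^{d-1}$ be the maps given for $Z$ by induction. By Lemma 2.1(i), there is a positive regular function $L$ on $\mathbb R^n\setminus Z$ such that

$$|\langle G_l(x),y(x)\rangle|<L(x)\gamma_Z(x)\qquad\text{for all }l\text{ and all }x\in V\setminus Z.$$

Let $\mathcal G$ consist of the coefficient vectors of the following linear forms in $(u,s)\in\mathbb R^{d-1}\times\mathbb R$, those of the second kind being taken in cleared form:

$$\langle G_l(x),u\rangle+\gamma_Z(x)s,\qquad\langle F_j(x),(L(x)u,s)\rangle.$$

For $x\in Z$, the forms of the second kind vanish and those of the first kind reduce to $\langle G_l(x),u\rangle$. So $P(\mathcal G)\cap Z=S\cap Z$.

Let $x\in V\setminus Z$. If $x\in S$, only $(u,s)=0$ makes all the forms nonnegative. If $x\notin S$, they are all positive at $(y(x)/L(x),1)$. Finally, the number of forms is at most $6(d-1)^22^{d-1}+3d^22^d\le6d^22^d$.

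(ii) For $\Theta\subset\{\pm1\}^n$, let $S_\Theta$ consist of the open orthants with sign vectors in $\Theta$, together with the coordinate unit vectors and their negatives. Every convex set containing $S_\Theta$ is a neighbourhood of $0$.

Suppose that every $S_\Theta$ is realized with at most $m$ criteria. Repeating criteria, we may assume that there are exactly $m$. We may also assume $m\le2^n$. By (2.1), the corresponding family $\mathcal F$ satisfies $P(\mathcal F)=S_\Theta$ near $0$.

A point $x$ lies in $P(\mathcal F)$ if and only if each $F_i(x)$ belongs to a minimal linearly dependent subfamily whose relation has positive coefficients. By Cramer's rule, this depends only on the signs of the minors, of all orders, of the matrix with columns $F_i(x)$. There are $N\le(m+1)^n$ such minors, and they are polynomials in $x$.

By Lemma 2.4, $\Theta$ is determined by the values of $\operatorname{sgn}_\tau$ on these minors for all $\tau$. By the definition of $\operatorname{sgn}_\tau$, it suffices to know them for the $n+1$ vectors $\tau$ with at most one negative entry. For each $\tau$, these values form the sign vector of the minors of a real $n\times m$ matrix, again by Lemma 2.4.

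By [16], $N\ge k$ polynomials of degree at most $\delta$ in $k$ variables have at most $(C\delta N/k)^k$ sign vectors, where $C$ is an absolute constant. Taking $k=nm$ and $\delta=n$, we get

$$2^{2^n}\le(CnN)^{nm(n+1)}.$$

Since $\log(CnN)=O(n^2)$, this gives $2^n=O(n^4m)$. □

## 4. Realization by weak Pareto solution sets

The preceding induction switches inequalities off on $Z$ by making their coefficients vanish. For weak solutions, a vanishing criterion makes the point a solution, so this device fails. The next theorem shows that the difference is essential.

**Theorem 4.1:** *For $n\ge1$ and $0\le d\le n$, the following are equivalent.*

(i) *Every closed semi-algebraic subset of $\mathbb R^n$ of dimension $d$ is the weak Pareto solution set of an unconstrained polynomial VVI in $\mathbb R^n$.*

(ii) *Every compact semi-algebraic subset of $\mathbb R^n$ of dimension $d$ is the weak Pareto solution set of a polynomial VVI in $\mathbb R^n$ with some closed convex constraint set.*

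(iii) *Either $n\le2$ or $d(d+1)/2<n$.*

The proof rests on three propositions.

### 4.1. Sets of small dimension

**Proposition 4.2:** *A closed semi-algebraic set $S\subset\mathbb R^n$ of dimension $d$ equals $W(\mathcal F)$ for a family with values in $\mathbb R^k$, where $k=1+d(d+1)/2$. If $n=1$, one can take $k=1$.*

**Proof:** Let $V_d$ be the Zariski closure of $S$, and put $\mathcal F_0=(\gamma_{V_d})$, so that $W(\mathcal F_0)=V_d$. This settles the case $d=0$.

For $e=d,d-1,\dots,2$, apply Proposition 3.2 to $V_e$, with $e$ in place of $d$, and call the exceptional set $V_{e-1}$. Let $F_1,\dots,F_m$ be the resulting maps into $\mathbb R^e$, and put

$$E=S\setminus\big(V_{e-1}\cup W(F_1,\dots,F_m)\big).$$

The conclusion of Proposition 3.2(ii) is an open condition on $x\in\mathbb R^n$, and it implies $x\in W(F_1,\dots,F_m)$. As $S$ is closed, the closure of $E$ misses $V_e\setminus V_{e-1}$. Lemma 2.1(i) therefore gives a regular function $L$ on $\mathbb R^n\setminus V_{e-1}$ with $L\gamma_{V_e}>1$ on $E$.

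The cleared form $\theta$ of $1-L\gamma_{V_e}$ is positive on $V_e\setminus V_{e-1}$ and nonpositive on $E\cup V_{e-1}$. So, for $\mathcal F_e=(F_1,\dots,F_m,\theta F_1)$, the set $W(\mathcal F_e)$ contains $S$ and misses $V_e\setminus(V_{e-1}\cup S)$.

The boundary $Q$ of $S\cap V_1$ in $V_1$ is a finite subset of $S$. Lemma 2.2 gives a polynomial $f$ positive on $V_1\setminus S$ and nonpositive on $S$. For $\mathcal F_1=(1,f)$, the set $W(\mathcal F_1)=\{f\le0\}$ contains $S$ and misses $V_1\setminus S$.

By (2.2), $S=W(\mathcal F_0\times\dots\times\mathcal F_d)$, and this family takes values in a space of dimension $1+(1+\dots+d)$. If $n=1$, use only $\mathcal F_1$, with $V_1=\mathbb R$. □

### 4.2. Subsets of the plane

**Proposition 4.3:** *Every closed semi-algebraic set $S\subset\mathbb R^2$ equals $W(\mathcal F)$ for a family with values in $\mathbb R^2$.*

**Proof:** Put $U=\mathbb R^2\setminus S$, and let $\varepsilon$ range over $\{\pm1\}$.

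**Claim.** *There are a nonzero polynomial $g$, whose gradient vanishes at only finitely many of its zeros, and finite nonempty sets $\mathcal H_\varepsilon$ of polynomials with the following property. Whenever $\varepsilon g(x)>0$, the number $\min_{h\in\mathcal H_\varepsilon}h(x)$ is positive if $x\in U$ and negative if $x\in S$.*

Apply Lemma 2.3 with $V=\mathbb R^2$, and put $\tilde g=\langle\sigma_1\otimes\sigma_2,w\rangle$ for a constant vector $w$. Locally, $\tilde g=s_1s_2\langle\tilde\sigma_1\otimes\tilde\sigma_2,w\rangle$. By parametric transversality, for almost every $w$ the last factor has $0$ as a regular value, and its zero curve is transversal to the curves $s_i=0$ and avoids the corners. Thus, in suitable coordinates $z_1,z_2$ centred at any $p\in M$, the function $\tilde g$ is a nonvanishing function times $1$, $z_1$ or $z_1z_2$.

Near $p$, the set $\{\varepsilon\tilde g>0\}\subset M^\circ$ has at most two connected pieces. We choose a polynomial $h_p$ which is positive on all of $\{\varepsilon\tilde g>0\}\setminus S'$ and negative on $\{\varepsilon\tilde g>0\}\cap S'$ near $p$, as follows.

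- If no piece lies in $S'$, take $h_p=1$.
- If there are pieces and all lie in $S'$, take $h_p=\|z-p\|^2-\delta$ with $\delta>0$ small.
- Otherwise the pieces are opposite quadrants, and only one lies in $S'$, say $\{z_1,z_2>0\}$. Take $h_p=C\|z-p\|^2-\lambda$, where $C$ is large and $\lambda$ is an affine function equal to $z_1+z_2+O(\|z-p\|^2)$ on $M$.

By compactness, finitely many $h_p$ suffice. Composing them and $\tilde g$ with $\iota$ and taking cleared forms proves the claim.

Let $\Gamma=\{g=0\}$. Let $Q\subset S\cap\Gamma$ be the finite set consisting of the critical points of $g$ in $S\cap\Gamma$ and the boundary of $S\cap\Gamma$ in $\Gamma$. Put $X=\mathbb R^2\setminus Q$.

Near a point of $S\cap\Gamma\cap X$, the curve $\Gamma$ is a smooth arc contained in $S$. By the claim, each of its two sides lies in $S$ or in $U$. Split $\Gamma\cap X$ into five semi-algebraic sets:

- $T_U=\Gamma\cap U$;
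- $T_0$ and $T_2$, the points of $S$ at which no side, respectively both sides, lie in $U$;
- $T_+$ and $T_-$, where $T_\varepsilon$ consists of the points of $S$ at which only the side $\varepsilon g>0$ lies in $U$.

Each of these sets is open in $\Gamma\cap X$, and hence each is closed in $X$.

We shall construct strict inequalities $\alpha(x)t+\beta(x)>0$, with coefficients regular on $X$, which have a common solution $t\in\mathbb R$ exactly when $x\in U$. They include $1-t>0$ and $1+t>0$, whose homogenizations force the homogenizing unknown to be positive. The cleared forms of the vectors $(\alpha,\beta)$, which vanish on $Q$, then form the required family.

The inequalities of Steps 1 and 2 will have the following property.

(R) They hold for $x\in U\setminus\Gamma$ and $t=\operatorname{sgn}g(x)$, and also for $x\in T_U\cup T_2$ and $|t|<1$.

*Step 1.* By Lemma 2.2, choose a polynomial $f$ negative on $T_0$ and positive on the closure of $U$ in $X$. Choose also polynomials $\ell_\varepsilon$ negative on $T_\varepsilon$ and positive on the rest of $\Gamma\cap X$. Impose

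$$f>0,\qquad\ell_\varepsilon\cdot(1-\varepsilon t)+\varepsilon g+Lg^2>0.\tag{4.1}$$

The second part of (R) is clear. For $x\in U\setminus\Gamma$ and $t=\operatorname{sgn}g(x)$, the expression $\ell_\varepsilon\cdot(1-\varepsilon t)+\varepsilon g$ equals $\varepsilon g$ if $\varepsilon g>0$, and $2\ell_\varepsilon+\varepsilon g$ otherwise. The latter case does not occur near $T_\varepsilon$, and it gives a positive value near the rest of $\Gamma\cap X$. So Lemma 2.1(ii) provides $L$ for which (R) holds.

For $x\in S$ near $T_\varepsilon$, we have $\ell_\varepsilon<0$ and $\varepsilon g+Lg^2\le0$. Hence (4.1) has no solution with $|t|<1$ at the points of $S$ in a neighbourhood of $T_0\cup T_+\cup T_-$.

*Step 2.* Let $E$ be the set of $x\in S\setminus\Gamma$ at which (4.1) has a solution with $|t|<1$. There are no points of $S\setminus\Gamma$ near $T_U\cup T_2$. Together with Step 1, this shows that the closure of $E$ in $X$ lies in $S\setminus\Gamma$.

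On $S\setminus\Gamma$, the function $\rho=-g^2\min_{h\in\mathcal H_{\operatorname{sgn}g}}h$ is positive and continuous. Lemma 2.1(i), applied to $1/\rho$ on $E$, gives a positive regular function $\eta$ on $X$ with $\eta<\rho$ on $E$. Impose

$$g^2h+\eta-(1+g^2h^2)\,\varepsilon g\cdot(1-\varepsilon t)>0\qquad(h\in\mathcal H_\varepsilon).\tag{4.2}$$

On $\Gamma\cap X$, the left-hand side equals $\eta$. For $x\in U\setminus\Gamma$ and $t=\operatorname{sgn}g(x)$, it equals $g^2h+\eta$ if $\varepsilon g>0$, and $g^2h+\eta+2|g|(1+g^2h^2)$ otherwise. Both values are positive, so (R) holds.

For $x\in E$ and $|t|<1$, inequality (4.2) fails for $\varepsilon=\operatorname{sgn}g(x)$ and a minimizing $h$. Thus the system is now inconsistent on $(S\cap X)\setminus T_2$.

*Step 3.* By (R), there are disjoint semi-algebraic neighbourhoods $N_2$ of $T_2$ and $N_U$ of $T_U$ on which (4.1) and (4.2) hold with $t=0$ and $t=1/2$, respectively. Choose each so that its closure in $X$ misses the other four parts of $\Gamma\cap X$. For $x\in U$, set $t(x)=0$ on $N_2$, $t(x)=1/2$ on $N_U$, and $t(x)=\operatorname{sgn}g(x)$ elsewhere.

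By Lemma 2.2, choose polynomials $k_\varepsilon$ that are positive on $T_U\cup T_+$, negative on $T_-$, and of sign $\varepsilon$ on $T_2$. The function $k_\varepsilon(x)t(x)$ on $U$ is positive on $T_U$ and nonnegative near each point of $\Gamma\cap X$. By Lemma 2.1(ii), there is $L'$ such that

$$k_\varepsilon t+L'g^2>0\qquad(\varepsilon=\pm1)\tag{4.3}$$

holds for $x\in U$ and $t=t(x)$. On $T_2$, the two inequalities (4.3) are inconsistent.

The full system is therefore inconsistent on $S\cap X$. For $x\in U$, the number $t(x)$ satisfies (4.1)–(4.3). If it equals $\pm1$, we move it slightly into $(-1,1)$. □

### 4.3. An obstruction

For $1\le d<n$, let $S_d\subset\mathbb R^n$ be the compact $d$-dimensional semi-algebraic set given by

$$0\le x_1,\dots,x_d\le1,\qquad x_{d+1}=\sum_{1\le j<l\le d}x_l\,x_j^{1/2^{\,l-j}},\qquad x_{d+2}=\dots=x_n=0.$$

For example, $S_2$ is a piece of the Whitney umbrella $x_3^2=x_1x_2^2$. The next result shows that the bound in Proposition 4.2 cannot be lowered for these sets.

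**Proposition 4.4:** *Let $\mathcal F=(F_i)$ be a finite family of polynomial maps $\mathbb R^n\to\mathbb R^k$. If $W(\mathcal F)$ coincides with $S_d$ near the origin, then $k>d(d+1)/2$.*

**Proof:** For $0\le e\le d$, define $\varphi_e:\mathbb R^e\to\mathbb R^n$ by

$$x_j=t_j^{2^{e-j}}\quad(j\le e),\qquad x_{d+1}=\sum_{1\le j<l\le e}(t_jt_l)^{2^{e-l}},$$

all other coordinates being zero. For $e\ge1$,

$$\varphi_e(t_1,\dots,t_{e-1},0)=\varphi_{e-1}(t_1^2,\dots,t_{e-1}^2).\tag{4.4}$$

Let $t\in[-1,1]^e$ have no zero coordinate. The condition $\varphi_e(t)\in S_d$ says that $t_e>0$ and $t_e\sum_{j<e}(|t_j|-t_j)=0$. Hence

$$\varphi_e(t)\in S_d\iff t_1,\dots,t_e>0.\tag{4.5}$$

Order $\mathbb R(t_1,\dots,t_e)$ by $\operatorname{sgn}_\tau$ with $\tau=(1,\dots,1)$. A *positive relation of level $e$* is an identity

$$\sum_{i\in I}\lambda_i\,F_i\circ\varphi_e=0,$$

where $I\ne\emptyset$ and the $\lambda_i$ are positive elements of this field.

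A positive relation of level $d$ exists. Otherwise Gordan's theorem, which holds over every ordered field, would give a vector of rational functions having positive scalar product with each $F_i\circ\varphi_d$. By Lemma 2.4, this would contradict (4.5).

We also use Carathéodory's argument. If $I$ is minimal among the index sets carrying a positive relation, then the linear relation on $I$ is unique up to a factor. In particular, the vectors involved have rank $|I|-1$.

**Claim.** *The vectors in a positive relation of level $e$ have rank at least $e(e+1)/2$.*

This is trivial for $e=0$. Let $e\ge1$. We may assume that $I$ is minimal and that the $\lambda_i$ are polynomials, not all divisible by $t_e$. Let $\bar\lambda_i$ and $\bar G_i$ be the restrictions of $\lambda_i$ and $F_i\circ\varphi_e$ to $t_e=0$, and put $I_0=\{i\in I:\bar\lambda_i\ne0\}$. For $i\in I_0$, the polynomials $\bar\lambda_i$ and $\lambda_i$ have the same lowest term. So $\sum_{i\in I_0}\bar\lambda_i\bar G_i=0$ has positive coefficients.

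By (4.4), the entries of the $\bar G_i$ lie in the subfield $\mathbb K=\mathbb R(t_1^2,\dots,t_{e-1}^2)$. The relation on a minimal positively dependent subfamily of $(\bar G_i)_{i\in I_0}$ is unique up to a factor, so it can be taken over $\mathbb K$. Under the order-preserving isomorphism $t_j^2\mapsto t_j$, it becomes a positive relation of level $e-1$. By induction, the rank $r$ of $(\bar G_i)_{i\in I_0}$ satisfies $r\ge e(e-1)/2$.

The space of linear relations among these vectors has a basis of $|I_0|-r$ vectors with entries in $\mathbb K$. Expanding $(\bar\lambda_i)$ in this basis shows that all the $\bar\lambda_i$ lie in a $\mathbb K$-vector space of dimension at most $|I_0|-r$.

Every nonzero element of $\mathbb K$ has its order in $2\mathbb Z^{e-1}$. Hence elements whose orders are distinct modulo $2$ are linearly independent over $\mathbb K$, because their lowest terms cannot cancel. Consequently, the vectors $\operatorname{ord}\lambda_i$, $i\in I$, take at most

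$$(|I_0|-r)+|I\setminus I_0|=|I|-r$$

values modulo $2$.

Suppose that $|I|-r\le e$. Then the differences of these values span a proper subspace of $(\mathbb Z/2)^e$. So there is $\tau\ne(1,\dots,1)$ for which $\operatorname{sgn}_\tau\lambda_i$ does not depend on $i$. By Lemma 2.4, there are points $t$ arbitrarily close to $0$, with sign vector $\tau$, at which all $\lambda_i(t)$ have the same nonzero sign. Then $\varphi_e(t)\in W(\mathcal F)$, contrary to (4.5). Thus $|I|-1\ge r+e\ge e(e+1)/2$, and the claim follows.

For a minimal positive relation of level $d$, we obtain $k\ge|I|-1\ge d(d+1)/2$. Suppose that $k=|I|-1$. By Lemma 2.4, choose $t$ near $0$ such that all $\lambda_i(t)$ are positive and the vectors $F_i(\varphi_d(t))$, $i\in I$, span $\mathbb R^k$. The origin is interior to their convex hull, so $W(\mathcal F)$ contains a neighbourhood of $\varphi_d(t)$. This is impossible, because $\dim S_d<n$. Hence $k>d(d+1)/2$. □

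**Proof of Theorem 4.1:** Clearly (i) implies (ii), and Propositions 4.2 and 4.3 show that (iii) implies (i).

Suppose that (iii) fails, and put $e=\min\{d,n-1\}$. Since $n\ge3$ and $d(d+1)/2\ge n$, we have $e(e+1)/2\ge n$. Let $S$ consist of $S_e$, the coordinate unit vectors and their negatives, and, if $d=n$, a closed ball not containing the origin. This is a compact semi-algebraic set of dimension $d$.

If $S=\mathrm{Sol}^w(\mathrm{VVI})$, then the convex constraint set contains $S$ and is therefore a neighbourhood of $0$. By (2.1), $W(\mathcal F)$ coincides with $S_e$ near $0$. Proposition 4.4 gives $n>e(e+1)/2$, a contradiction. So (ii) fails. □

The stationary point set of a vector optimization problem is the weak Pareto solution set of the VVI formed by the gradients of its objectives. For polynomial objectives and linear constraints, it is closed and semi-algebraic [4, Theorem 4.6]. By Theorem 4.1, these two properties do not characterize it.

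**Corollary 4.5:** *If $n\ge3$ and $d\le n\le d(d+1)/2$, then some compact $d$-dimensional semi-algebraic subset of $\mathbb R^n$ is not the stationary point set of any vector optimization problem with polynomial objectives over a closed convex subset of $\mathbb R^n$.*

**Remark 4.6:** The operators constructed in this paper need not be monotone or gradients, and we give no bound on their degrees. We do not know whether Theorem 3.1(i) remains true for gradients, even with more criteria. When condition (iii) of Theorem 4.1 fails, we have not characterized the individual closed sets that are weak Pareto solution sets.
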